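# A short proof of the eighth-order conditions for derivative-free iterations on decoupled systems, and a counterexample for coupled systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhanlav and Otgondorj state that a derivative-free three-step iteration with point-wise vector weights has order eight for a nonlinear system if and only if the weights satisfy two explicit conditions. In this generality the statement is false: in every dimension $n\ge2$ there is a quadratic system on which the order is four. For decoupled $C^4$ systems, which include scalar equations, we prove that the conditions are sufficient by evaluating one interpolation formula at two points. For these systems, given the first condition, the second is necessary up to fourth-order terms wherever the residual after two steps has exact order four. The first is necessary for nondegenerate scalar equations if the weights are computed from the function values, the first weight is bounded, and the order is uniform in the function.

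*Mathematics Subject Classification:* 65H05, 65H10, 65D05.

*Key Words and Phrases:* Derivative-free iterations, Eighth-order convergence, Inverse interpolation, Point-wise operations, Nonlinear system.

## 1. Introduction

Multipoint methods for a scalar equation often gain order through weights built from quotients of residuals. Zhanlav and Otgondorj [1] carry such weights over to a system $F(x)=0$ in $\mathbb R^n$ by multiplying and dividing vectors point-wise. With $w_k=x_k+\gamma F(x_k)$, $\gamma\ne0$, and the divided difference $M_k=[x_k,w_k;F]$, their iteration is

$$
\begin{aligned}
y_k&=x_k-M_k^{-1}F(x_k),\\
z_k&=y_k-T_kM_k^{-1}F(y_k),\\
x_{k+1}&=z_k-H_kM_k^{-1}F(z_k).
\end{aligned}\tag{1.1}
$$

Let $h=\|F(x_k)\|$ in the maximum norm, and put

$$
\Theta_k=\frac{F(y_k)}{F(x_k)},\qquad r_k=\frac{F(y_k)}{F(w_k)},\qquad S_k=\frac{F(z_k)}{F(y_k)},\qquad \sigma_k=\Theta_k+r_k. \tag{1.2}
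$$

The main result of [1], Theorem 6, concerns any smooth $F$ whose Jacobian is nonsingular at the root $x^*$. It asserts that (1.1) has order eight if and only if

$$
T_k=\mathbf 1+\sigma_k+\beta\Theta_k^2+O(h^3) \tag{1.3}
$$

and $H_k=\widehat H_k$, where

$$
\widehat H_k=T_k+\Theta_kr_k+\sigma_k\big((\beta-1)\Theta_k^2-r_k^2\big)+(\mathbf 1+2\sigma_k)S_k. \tag{1.4}
$$

These are formulas (3.8) and (3.40) of [1]. There the remainder in (1.3) is a power series in $\Theta_k$ beginning in degree three.

**This assertion is false for general systems, so we do not prove it as printed.** The argument in [1] treats the Jacobian and the divided difference as vectors acting point-wise. That is valid throughout a box around $x^*$ exactly when $F$ is *decoupled* there, that is, when its $i$-th component depends only on the $i$-th variable. We give a short proof of sufficiency for all decoupled $C^4$ systems. We prove necessity under the additional hypotheses stated in Theorems 2 and 3, and we give a coupled counterexample.

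The scalar form of the conditions is due to Zhanlav, Otgondorj and Chuluunbaatar [2]. The proof in [1] uses the expansions (3.9)–(3.44) of that paper, two lemmas and an order criterion quoted from elsewhere. None of these is used here. We interpolate the inverse function, an idea that goes back to Kung and Traub [3] in this setting and is also used in [4, 5]. In those papers interpolation defines the method. Here it is applied to the weight that would give the root exactly, and it produces formula (1.4). Theorem 3 uses the classical device of two functions with the same computed values; see [6], and [7] for a recent account. A different loss of order for systems, caused by the choice of divided difference, is described in [8].

Section 2 contains the interpolation identity and the analysis of the first two steps. Section 3 proves the eighth-order conditions. Section 4 gives the counterexample, and Section 5 explains why the experiments in [1] show order eight.

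## 2. Two-step derivative-free iterations

We take $[x,w;F]=\int_0^1F'(x+\tau(w-x))\,d\tau$. For the systems of Sections 2–4, the usual coordinate-wise divided difference is the same matrix. All estimates are for $x_k$ near $x^*$, with constants independent of $k$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$. Since $h\asymp\|x_k-x^*\|$, the estimate $x_{k+1}-x^*=O(h^8)$ gives local convergence of order at least eight. This is what "order eight" means below.

In Sections 2 and 3 we assume that, near $x^*$,

$$
F(\xi)=\big(f_1(\xi_1),\dots,f_n(\xi_n)\big),\qquad f_i\in C^4,\qquad F(x^*)=0,\qquad \det F'(x^*)\ne0. \tag{2.1}
$$

Then $M_k$ is diagonal and (1.1) acts on each coordinate separately. In the proofs we fix one coordinate and omit its index and the index $k$. Put

$$
a=f(x),\qquad b=f(w),\qquad c=f(y),\qquad d=f(z).
$$

We may assume $abc\neq0$. Otherwise this coordinate of the root has been found exactly, and it is removed from the iteration.

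Let $g$ be the inverse of $f$ near $x^*$, and define

$$
p(t)=M\,\frac{g(t)-x^*}{t}=M\int_0^1g'(\tau t)\,d\tau .
$$

Thus $p(t)$ is the weight that takes a point with residual $t$ exactly to the root. The integral shows that $p$ has bounded derivatives up to order three near $0$. By the mean value theorem, its divided differences up to order three are bounded too. Since $M=f'(x^*)+O(h)$, we have $p(t)=1+O(h+|t|)$. Also $a,b,c=O(h)$.

The first step of (1.1) gives $M(x-y)=a$, and then $M(w-x)=b-a$ gives $M(w-y)=b$. By the definition of $p$, these relations say that $ap(a)-cp(c)=a$ and $bp(b)-cp(c)=b$. With $P=p(c)$ they become

$$
p(a)=1+\Theta P,\qquad p(b)=1+rP. \tag{2.2}
$$

**LEMMA 1.** *We have $c=O(h^2)$ and $\Theta,r=O(h)$. With $K=\dfrac1{(1-\Theta)(1-r)}$,*

$$
P=1+\sigma+O(h^2),\qquad p(0)=1+\sigma+O(h^2), \tag{2.3}
$$

$$
p(0)=1+(1+\sigma)P-K+O(h^4). \tag{2.4}
$$

*Proof.* We have $a\ne b$ because $w\neq x$. From (2.2),

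$$
p[a,b]=-\frac{cP}{ab}. \tag{2.5}
$$

Hence $c=O(ab)$, so $\Theta=O(b)$ and $r=O(a)$. In particular, $0,a,b,c$ are distinct for small $h$. Newton's interpolation formula at the nodes $a,b$ reads

$$
p(t)=1+\sigma P-\frac{cP}{ab}\,t+(t-a)(t-b)\,p[a,b,t].
$$

Put $t=0$ and $t=c$. In the second case use $c^2/(ab)=\Theta r$, $\;1-\sigma+\Theta r=1/K$ and $(c-a)(c-b)=ab/K$. We obtain

$$
p(0)=1+\sigma P+ab\,p[a,b,0],\qquad P=K+ab\,p[a,b,c].
$$

These two equalities give (2.3). Subtracting them gives (2.4), because their last terms differ by $abc\,p[a,b,c,0]=O(h^4)$. $\square$

**THEOREM 1.** *Let $F$ satisfy (2.1) and let $T_k$ be bounded. Then $S_k=O(h^2)$ if and only if $T_k=\mathbf 1+\sigma_k+O(h^2)$. In this case $F(z_k)=O(h^4)$.*

*Proof.* Since $T$ is bounded, $d=O(h)$ and $p(d)=1+O(h)$. The second step of (1.1) is $M(y-z)=Tc$, that is, $cP-dp(d)=Tc$. Thus

$$
P=T+S\,p(d). \tag{2.6}
$$

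The equivalence now follows from (2.3). Finally, $d=Sc$ and $c=O(h^2)$. $\square$

The quantity $K$ is the weight of the fourth-order derivative-free method of Kung and Traub [3].

## 3. Three-step derivative-free iterations

From now on $\beta$ may be any bounded vector, possibly depending on $k$. This includes the real constants used in [1].

**THEOREM 2.** *Let $F$ satisfy (2.1) and let $T_k$ satisfy (1.3). Then $F(z_k)=O(h^4)$ and*

$$
x_{k+1}-x^*=(\widehat H_k-H_k)\,M_k^{-1}F(z_k)+O(h^8). \tag{3.1}
$$

*Hence (1.1) has order eight if and only if $(H_k-\widehat H_k)F(z_k)=O(h^8)$. In particular, the condition $H_k=\widehat H_k+O(h^4)$ is sufficient, and it is necessary in every coordinate in which $F(z_k)\asymp h^4$.*

*Proof.* By Lemma 1 and Theorem 1, $S=O(h^2)$ and $d=O(h^4)$. Therefore $p(d)=p(0)+O(h^4)$, and (2.3) and (2.6) give $P=T+(1+\sigma)S+O(h^4)$. Substituting this into (2.4) and dropping $\sigma^2S=O(h^4)$, we get

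$$
p(d)=1+T+\sigma T-K+(1+2\sigma)S+O(h^4).
$$

By (1.3) and the product of two geometric series,

$$
\begin{aligned}
\sigma T&=\sigma+\sigma^2+\beta\sigma\Theta^2+O(h^4),\\
K&=1+\sigma+(\sigma^2-\Theta r)+\sigma(\Theta^2+r^2)+O(h^4).
\end{aligned}
$$

Hence $p(d)=\widehat H+O(h^4)$. Since $z-x^*=p(d)\,d/M$, the third step of (1.1) gives

$$
x_{k+1}-x^*=\big(p(d)-H\big)\,d/M. \tag{3.2}
$$

This proves (3.1). The remaining claims follow because $M\asymp1$. $\square$

**REMARK 1.** Under the hypotheses of Theorem 2, $H_k=\widehat H_k+O(h^j)$ with $0\le j\le4$ gives order at least $4+j$. The choices $H_k=\mathbf 1+\sigma_k$ and $H_k=T_k+\Theta_kr_k+S_k$ of [1] therefore give orders at least six and seven for decoupled systems.

**REMARK 2.** Even for $n=1$, necessity needs some qualification. If $f(z)=0$, the value of $H$ is irrelevant. Also, by (3.2), the weights $T=0$ and $H=p(d)$ give $x_{k+1}=x^*$, although they violate (1.3). Such weights use knowledge of the root.

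We now show that (1.3) is necessary for weights that use only computed values. We take $n=1$; for point-wise weights the result applies to each coordinate of a decoupled system. A *rule* gives $T$ as a function of $x,a,b,c$, and $H$ as a function of $x,a,b,c,d$.

Let $\mathcal F_L$ be the set of functions $f$ whose inverse $g\in C^4[-1/L,1/L]$ satisfies $|g'|\ge1/L$ and $|g^{(j)}|\le L$ for $1\le j\le4$. A rule has order eight *uniformly* if for every $L$ there are $C,\delta>0$ such that $|x_{k+1}-x^*|\le Ch^8$ whenever $f\in\mathcal F_L$, $h\le\delta$ and $abc\ne0$. The constants in the proofs above depend only on $L$, $\gamma$ and the constants in the hypotheses. So a rule given by (1.3) and (1.4) with fixed coefficients has this property.

**THEOREM 3.** *Let $n=1$, and suppose that a rule has order eight uniformly. Let $f$ satisfy (2.1), $f''(x^*)\ne0$ and $1+\gamma f'(x^*)\neq0$, and suppose that $T_k$ is bounded for $x_k$ near $x^*$. Then (1.3) holds with a bounded $\beta$, and $(H_k-\widehat H_k)f(z_k)=O(h^8)$.*

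*Proof.* Put

$$
\tilde g(t)=g(t)+(t-a)(t-b)(t-c)(t-d).
$$

The added polynomial has bounded derivatives, and its first derivative is small when $t$ and $h$ are small. So there is one $L$ such that $f$ and $\tilde f=\tilde g^{-1}$ lie in $\mathcal F_L$ for all small $h$.

Both functions take the values $a,b,c,d$ at $x,w,y,z$, so the rule produces the same $x_{k+1}$ for both. Their roots are $x^*$ and $x^*+abcd$. Hence $abcd=O(h^8)$.

As $h\to0$, we have $b/a\to1+\gamma f'(x^*)\neq0$ and $p[a,b]\to\frac12f'(x^*)g''(0)\ne0$. By (2.5), $b\asymp h$, $c\asymp h^2$ and $\Theta\asymp h$. Therefore $S=abcd/(abc^2)=O(h^2)$. By Theorem 1, $\beta=(T-1-\sigma)/\Theta^2$ is bounded, which is (1.3). Theorem 2 gives the last claim. $\square$

## 4. Failure of the conditions for coupled systems

Fix any $\gamma\ne0$ and consider

$$
F(u,v)=\gamma^{-1}\big(u+v^2,\ v+u^2\big). \tag{4.1}
$$

Here $x^*=0$ and $F'(0)=\gamma^{-1}I$.

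**THEOREM 4.** *Apply (1.1) to (4.1), with $T_k$ satisfying (1.3) and $H_k=\widehat H_k+O(h^4)$. If $x_0=(u_0,v_0)$ is small enough and $5/2<|v_0/u_0|<7/2$, then all iterates are defined, $x_k\to0$, and $\|x_{k+1}\|\asymp\|x_k\|^4$.*

*Proof.* We first compute one step from a small nonzero point $x=(u,v)$ of the cone $2|u|\le|v|\le4|u|$. There $u\asymp v\asymp h$, and all estimates below are uniform. Put

$$
G=\gamma F,\qquad N=\gamma M,\qquad Q=(v^2,u^2),\qquad B=\begin{pmatrix}0&v\\u&0\end{pmatrix}.
$$

Replacing $F,M$ by $G,N$ changes neither $M^{-1}F$ nor the quotients (1.2). We have $G(x)=x+Q$, $\;w=2x+Q$, $\;Bx=Q$ and $N=I+3B+O(h^2)$. Thus

$$
y=N^{-1}(Nx-x-Q)=2Q+O(h^3).
$$

All denominators in (1.2) are therefore nonzero, and

$$
\Theta=2Q/x+O(h^2),\qquad r=Q/x+O(h^2).
$$

Regard the weights as diagonal matrices, and put $E=B-\operatorname{diag}(Q/x)$. Then $TN^{-1}=I-3E+O(h^2)$. With $e=(v/u,\,-u/v)$ and $m=u^3-v^3$, direct multiplication gives

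$$
E\xi=(u\xi_2-v\xi_1)\,e,\qquad EQ=me,\qquad Ee=-\frac{u^3+v^3}{uv}\,e .
$$

Since $G(y)=y+O(h^4)$, it follows that

$$
z=3Ey+O(h^4)=6me+O(h^4),\qquad S=\frac{3m}{uv}\,(1,-1)+O(h^2). \tag{4.2}
$$

By (1.4), $H=\mathbf 1+\sigma+S+O(h^2)$, so $HN^{-1}=I-3E+\operatorname{diag}S+O(h^2)$. As $G(z)=z+O(h^6)$, the next iterate is

$$
\begin{aligned}
x_+&=(3E-\operatorname{diag}S)\,z+O(h^5)\\
&=-\frac{18m}{uv}\operatorname{diag}(2u^3,2v^3)\,e+O(h^5)\\
&=36\,(u^3-v^3)\,(-u,\,v)+O(h^5).
\end{aligned}
$$

In the cone, $|u^3-v^3|\ge\frac78|v|^3$. Hence $x_+=(u_+,v_+)$ satisfies

$$
\|x_+\|\asymp\|x\|^4,\qquad |v_+/u_+|=|v/u|\,\big(1+O(\|x\|)\big).
$$

For small $x_0$, the norm is at least halved at each step taken from the cone. The sum of the norms over these steps is at most $2\|x_0\|$, so together they multiply $|v/u|$ by $1+O(\|x_0\|)$. By induction the orbit never leaves the cone, and the theorem follows. $\square$

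**REMARK 3.** For $n>2$, append the components $\gamma^{-1}(\xi_i+\xi_1^2)$, $3\le i\le n$. Form the weights point-wise with real coefficients, as in [1]. The plane $\xi_2=\dots=\xi_n$ is then invariant under $F$, $M_k$ and the weights, and on it the iteration is the one just studied. So Theorem 6 of [1] fails in every dimension $n\ge2$.

**REMARK 4.** The gap in [1] appears at its formula (2.12), where a matrix is identified with the point-wise quotient $\Theta_k$. The two agree on one vector, but they are then applied to others. In the example this is the fact that $Ex=0$ while $EQ\neq0$. By (4.2), the fourth-order claim in Theorem 1 of [1] also fails for (4.1).

## 5. The test problems

The three systems tested in [1] are coupled, but each satisfies

$$
F(t\mathbf 1)=f(t)\mathbf 1, \tag{5.1}
$$

with $f(t)=t^3-1$, $\;f(t)=t^2-2e^{-t}$ and $f(t)=t\sin t-1$, respectively. Every initial vector used there is a multiple of $\mathbf 1$.

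**THEOREM 5.** *Let $F$ satisfy (5.1), where $f\in C^4$ has a simple root $t^*$, and let $x_0=t_0\mathbf 1$. Suppose that the weights are multiples of $\mathbf 1$, and that each $M_k$ is invertible and satisfies $M_k(w_k-x_k)=F(w_k)-F(x_k)$. Then (1.1) is the scalar iteration for $f$, repeated in every coordinate. In particular, Theorem 2 applies for $t_0$ near $t^*$.*

*Proof.* If $x_k=t\mathbf 1$ with $f(t)\ne0$, then $w_k=t'\mathbf 1$ with $t'=t+\gamma f(t)$. The secant relation gives $M_k\mathbf 1=f[t,t']\mathbf 1$, and so $M_k^{-1}\mathbf 1=\mathbf 1/f[t,t']$. Each line of (1.1) is therefore the scalar step multiplied by $\mathbf 1$. $\square$

The quotients (1.2) are multiples of $\mathbf 1$ along such an orbit, and so are the weights tested in [1]. The orders reported there are thus the orders of scalar iterations, and they do not conflict with Theorem 4.

## 6. Conclusions

For decoupled $C^4$ systems, conditions (1.3) and (1.4) give order eight. The proof needs only Newton's interpolation formula for the exact weight $p$, evaluated at $0$ and at $f(y)$. The conditions are necessary in the forms given in Theorems 2 and 3. Theorem 2 also holds on the invariant lines of Section 5, which contain all the experiments of [1]. It does not hold for general coupled systems, where the order can be four.
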